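\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\title[Optimal partitioning in any dimension]{Optimal partitioning in any dimension and applications to eigenvalues of degenerate operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n$ disjoint cells in an arbitrary open subset of $\R^d$, chosen to maximize the smallest value of a set-function. Under a Radon-Nikodym condition and a locality condition, we prove that the upper and lower limits of $n$ times the optimal value equal the integral of a density plus a singular defect. The vanishing of the upper defect is thus necessary and sufficient for a Weyl law, and it implies the equidistribution of the cells. On the line locality is automatic, and we obtain the asymptotic theorem of Tilli and Zucco with domination replaced by the optimal condition. As an application, we find in every dimension the asymptotic energy and the limiting density of spectral minimal partitions for degenerate, possibly nonlinear, elliptic operators with measurable coefficients, at the critical exponents of integrability.
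\end{abstract}

\maketitle

\section{Introduction}

An optimal partition can rarely be computed. When the number of cells is large, one may still hope to determine the optimal value to leading order, and the proportion of cells that each region receives. For an interval $I$ this was done by Tilli and Zucco \cite[Theorem~3.6]{tz}. They take a continuous increasing function $f$ of subintervals such that $f(J)/|J|\to s(x)>0$ as $J$ shrinks to a.e.\ point $x$, and they assume that all these ratios are \emph{dominated} by one integrable function. Then the optimal value for $n$ intervals is asymptotic to $n^{-1}\int_I s$, and the cut points have limiting density proportional to $s$.

The aim of this paper is to extend that theorem to every dimension, and to replace domination with a necessary and sufficient condition. Let $\Omega\subseteq\R^d$ be a non-empty open set, possibly unbounded, and let $f\geq0$ be defined on a family of open subsets of $\Omega$, called cells. We study
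\begin{equation}\label{problem}
m_n(\Omega):=\sup\Big\{\min_{1\leq j\leq n}f(A_j):\ A_1,\dots,A_n\subseteq\Omega\text{ pairwise disjoint cells}\Big\}.
\end{equation}
By passing to reciprocals, this includes the minimax problem for decreasing set-functions, and in particular the spectral minimal partitions of \cite{ctv,hht}. On the line it also includes the minimax problem for increasing set-functions, as we show in Section~\ref{sec.2}. (For $d\geq2$ the latter is a covering problem, which we do not consider.)

Section~\ref{sec.3} contains the main result, Theorem~\ref{teo.main}. We define a density $s$ by means of problems with a \emph{fixed} number of cells in a shrinking cube, and we prove that
\begin{equation}\label{formula}
\liminf_{n\to\infty}n\,m_n(\Omega)=\int_\Omega s\,dx+\Delta_-,\qquad
\limsup_{n\to\infty}n\,m_n(\Omega)=\int_\Omega s\,dx+\Delta_+.
\end{equation}
The \emph{defects} $\Delta_\pm\geq0$ count the cells that fit into sets of small measure or near infinity. When $\Delta_+=0$, the cells are distributed proportionally to $s$. We assume neither continuity nor monotonicity of $f$, and $s$ may vanish. We do need a locality condition, which is automatic for intervals and cannot be omitted if $d\geq2$. The result is stronger than that of \cite{tz} already for $d=1$: domination fails for some absolutely continuous measures, and on an unbounded interval it fails for every non-trivial $f$ (Corollary~\ref{cor.line} and Remark~\ref{rem.tz}).

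In Section~\ref{sec.4} we turn to eigenvalues. For the Dirichlet problem $-\operatorname{div}(P\nabla u)+qu=\la wu$, let $\Lambda_n(\Omega)$ be the infimum of the largest first eigenvalue of $n$ disjoint open subsets of $\Omega$. Theorem~\ref{teo.eig} gives
\[
\lim_{n\to\infty}\frac{n}{\Lambda_n(\Omega)^{d/2}}=\kappa\int_\Omega\frac{w^{d/2}}{\sqrt{\det P}}\,dx,
\]
with $\kappa$ depending only on $d$, together with the distribution of the eigenfunctions and the nonlinear analogues. The coefficients are only measurable, they may degenerate, and the relation between their integrability exponents is sharp.

For $d=1$ this eigenvalue formula is classical \cite{am}, and its possible failure on a half-line is analyzed in \cite{ns}. For $d\geq2$ the closest results known to us concern the Laplacian. Geng and Lin \cite{gl} proved that the limit exists for the sum of the eigenvalues, and Cen \cite{cen} found the rate of convergence in the plane. A recent preprint of Zhang \cite{zhang} treats the maximum on planar sets of finite area and identifies the constant. Abstract frameworks of a different kind are available for point configurations \cite{hsv,cs}, where the starting point is a translation invariant functional, with continuous weights in \cite{hsv}.

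Several of our tools are borrowed. Replicating a configuration over a grid is standard, and averaging over translated squares is used in a related way in \cite[Section~1.1]{zhang}. The locality condition is modelled on Lieb's theorem on intersections of domains \cite{lieb}, and we verify it with the IMS localization technique \cite{cfks}. Controlling rough coefficients by a superadditive set-function is an idea of Birman and Solomyak \cite{bs}.

\smallskip

\paragraph{\textbf{Notation}} Distances and diameters refer to the maximum norm. Cubes are open, with sides parallel to the axes, and $Y:=(0,1)^d$. We write $B_\rho(x)$ for the cube of center $x$ and side $2\rho$, and $[K]_\rho:=\bigcup_{x\in K}B_\rho(x)$. The limit $Q\downarrow x$ is taken over the cubes containing $x$, as their side tends to zero. The Lebesgue measure of $E$ is $|E|$, and $\gamma$ is the finite measure $e^{-|x|}dx$. The norm of $L^p(E)$ is $\|\cdot\|_{p,E}$, and $\Lip_c(A)$ is the space of Lipschitz functions with compact support in $A$.

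\section{Optimal packings for fixed $n$}\label{sec.2}

\begin{definition}[Cells and packings]\label{def.cell}
We fix a family of non-empty open subsets of $\Omega$, the \emph{cells}, and a \emph{set-function} $f$ from this family to $[0,+\infty]$. For $U\subseteq\Omega$ open, $m_n(U)$ is defined as in \eqref{problem}, with $\sup\emptyset=0$, and
\[
\nu_-(U):=\liminf_{n\to\infty}n\,m_n(U),\qquad \nu_+(U):=\limsup_{n\to\infty}n\,m_n(U).
\]
For $t>0$, a \emph{$t$-packing} is a finite family of pairwise disjoint cells on each of which $f>t$. The supremum of the cardinalities of the $t$-packings contained in $U$ is denoted by $N(U,t)$.
\end{definition}

\begin{lemma}[Counting function]\label{lem.count}
For every open set $U\subseteq\Omega$,
\[
\nu_-(U)=\liminf_{t\to0}tN(U,t),\qquad \nu_+(U)=\limsup_{t\to0}tN(U,t).
\]
\end{lemma}

\begin{proof}
We have $m_n(U)>t$ if and only if $N(U,t)\geq n$. Let $c>0$. If $nm_n(U)>c$ for all large $n$, then $N(U,t)\geq\lfloor c/t\rfloor$ for small $t$. If $tN(U,t)\geq c$ for all small $t$, the choice $t=c/n$ gives $nm_n(U)>c$ for large $n$. This proves the first identity. Likewise, if $nm_n(U)\leq c$ eventually, then $N(U,t)<\lceil c/t\rceil$ eventually; and if $tN(U,t)<c$ eventually, then $nm_n(U)\leq c$ eventually.
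\end{proof}

We use this lemma from now on without mention. On the line, \eqref{problem} is related as follows to the problems of \cite{tz}. Let $\mathcal C_n(I)$ be the class of partitions of $I=(a,b)$ into intervals $I_j=(x_{j-1},x_j)$, with $a=x_0\leq\dots\leq x_n=b$.

\begin{lemma}[Duality on the line]\label{lem.dual}
Let the cells be the open subintervals of $I$, let $f$ be increasing, and set $f(\emptyset)=0$. Then $m_n(I)=\sup_{\mathcal C_n(I)}\min_jf(I_j)$. If moreover $f(J)=\sup_{J'\Subset J}f(J')$ for every $J$, as happens when $f$ is continuous, then
\[
m_n(I)=\min_{\{I_j\}\in\mathcal C_n(I)}\max_{1\leq j\leq n}f(I_j).
\]
\end{lemma}

\begin{proof}
Any $n$ disjoint intervals can be enlarged to a partition, which gives the first claim. Given a partition, an interval $J$ with $f(J)>\max_jf(I_j)$ contains one of the $n-1$ cut points. Hence $m_n(I)\leq\max_jf(I_j)$.

For the converse we may assume $t:=m_n(I)<\infty$, and we use a moving knife. Let $x_0=a$, and let $x_j$ be the largest $y\in[x_{j-1},b]$ with $f((x_{j-1},y))\leq t$; it exists by the assumption on $f$. If $x_n=b$ we are done. Otherwise put $y_n=b>x_n$. Whenever $y_j>x_j$ we have $f((x_{j-1},y_j))>t$, so there is $y_{j-1}\in(x_{j-1},y_j)$ with $f((y_{j-1},y_j))>t$. This produces $n$ disjoint intervals with $f>m_n(I)$, which is impossible.
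\end{proof}

\begin{remark}
We do not rely on the equality of the values $f(I_j)$ on optimal partitions, which is used in \cite{tz}. It can fail when the monotonicity is not strict: for $f(J)=\min\{|J|,1/4\}$, every partition of $(0,1)$ into two intervals solves the minimax problem.
\end{remark}

\section{Asymptotic distribution of optimal packings}\label{sec.3}

We begin with the two hypotheses of the theorem.

\begin{definition}[Radon-Nikodym condition]\label{def.rn}
The set-function $f$ has the \emph{Radon-Nikodym property} if, for every integer $k\geq1$, the limit
\begin{equation}\label{rn}
s_k(x):=\lim_{Q\downarrow x}\frac{m_k(Q)}{|Q|}
\end{equation}
exists and is finite for a.e.\ $x\in\Omega$. Its \emph{density} is $s:=\sup_k k\,s_k$, and we put $S:=\int_\Omega s\,dx$.
\end{definition}

For increasing functions of intervals this reduces to the condition for $k=1$, which is the one in \cite{tz}; see the proof of Corollary~\ref{cor.line}. The supremum and the infimum of $m_k(Q)/|Q|$ over the cubes $Q\ni x$ of side less than $\delta$ are semicontinuous in $x$. Hence $s_k$ is measurable, and Egorov's theorem applies to \eqref{rn}.

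\begin{definition}[Locality]\label{def.loc}
A cell $A$ is \emph{$R$-regular} if $|A\cap B_\rho(x)|\geq\rho^d/R$ for all $x\in A$, where $\rho=\min\{\diam A,1\}$. The set-function $f$ is \emph{local} if for every compact $F\subseteq\Omega$ and every $\eps\in(0,1)$ there are $R,t_0>0$ with the following property. In every $t$-packing with $t<t_0$, all but at most $\eps/t$ of the cells contain a cell $A'$ such that
\[
f(A')>(1-\eps)t,\qquad\text{and $A'$ is $R$-regular or disjoint from $F$.}
\]
We call $A'$ a \emph{core} of the original cell.
\end{definition}

If $\diam A\leq1$, regularity just means $|A|\geq(\diam A)^d/R$. Every interval is $1$-regular, so \emph{every} function of intervals is local. The same holds for functions of balls or of cubes. By comparing volumes, if $F$ is compact and $\rho\leq1$, the number of disjoint $R$-regular cells of diameter at least $\rho$ that meet $[F]_1$ is at most
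\begin{equation}\label{volume}
R\,|[F]_2|\,\rho^{-d}.
\end{equation}

\begin{definition}[Defect]\label{def.def}
The lower and upper \emph{defects} of $f$ are
\[
\Delta_\pm:=\lim_{\delta\to0}\ \sup\{\nu_\pm(U):\ U\subseteq\Omega\text{ open},\ \gamma(U)<\delta\}.
\]
\end{definition}

\begin{remark}[A sufficient condition]\label{rem.suff}
Suppose that $f(A)\leq\omega(A)^\theta(\int_Ah)^{1-\theta}$ for all cells, where $\omega$ is any finite measure, $0\leq h\in L^1(\Omega)$ and $0\leq\theta<1$. H\"older's inequality gives $nm_n(U)\leq\omega(\Omega)^\theta(\int_Uh)^{1-\theta}$, so that $\Delta_+=0$.
\end{remark}

A sequence of families $\{A^n_j\}_{j=1}^n$ of disjoint cells is \emph{asymptotically optimal} if $\min_jf(A_j^n)/m_n(\Omega)\to1$. It is \emph{fine} if, for every $\delta>0$, only $o(n)$ of the cells have diameter greater than $\delta$. The second notion is needed because for $d\geq2$ a cell may have long thin appendages, which make its position ambiguous.

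\begin{theorem}[Asymptotic value and distribution]\label{teo.main}
Let $f$ be local and have the Radon-Nikodym property.
\begin{itemize}
\item[(i)] The identities \eqref{formula} hold in $[0,+\infty]$.
\item[(ii)] If $S<\infty$, then $nm_n(\Omega)\to S$ if and only if $\Delta_+=0$. In this case
\begin{equation}\label{localweyl}
\lim_{n\to\infty}n\,m_n(U)=\int_Us\,dx\quad\text{for every open set }U\subseteq\Omega.
\end{equation}
\item[(iii)] Let $0<S<\infty$ and $\Delta_+=0$. The cells of any asymptotically optimal sequence can be replaced by subcells so that the sequence becomes fine and stays asymptotically optimal. For every fine, asymptotically optimal sequence and every choice of points $x_j^n\in A_j^n$,
\[
\frac1n\sum_{j=1}^n\delta_{x^n_j}\longrightarrow\frac{s(x)}{S}\,dx
\]
in duality with the bounded continuous functions.
\end{itemize}
\end{theorem}

The proof separates the cells near a compact set, on which \eqref{rn} is uniform, from all the others. It rests on three lemmas, in which $f$ has the Radon-Nikodym property and $\ell:=t^{1/d}$. The first one constructs packings in a neighborhood of a compact set that is thin even at the scale of the cells.

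\begin{lemma}\label{lem.lower}
For every compact $K\subseteq\Omega$ and every $\eta>0$,
\[
\liminf_{t\to0}tN([K]_{\eta\ell},t)\geq\int_Ks\,dx.
\]
\end{lemma}

\begin{proof}
Let $S'<\int_Ks$. Approximate $s$ from below by a simple function, and use Egorov's theorem and inner regularity. We obtain finitely many disjoint compact sets $K_i\subseteq K$, integers $k_i$ and numbers $c_i>0$ such that
\[
\sum_ic_i|K_i|>S',\qquad\inf_{K_i}k_is_{k_i}>c_i,
\]
and such that \eqref{rn} with $k=k_i$ is uniform on $K_i$. Decreasing $\eta$, we may assume $\eta^d\leq k_i/c_i$ for all $i$.

For each $i$ take a grid of cubes of volume $k_it/c_i$, and consider those that meet $K_i$. There are at least $c_i|K_i|/(k_it)$ of them. For small $t$ all these cubes, as $i$ varies, are disjoint and lie in $\Omega$. Each satisfies $m_{k_i}(Q)>c_i|Q|/k_i=t$, so it contains a $t$-packing of $k_i$ cells.

Discard the cubes with $|Q\setminus K_i|\geq\eta^dt$. Their number is $o(1/t)$, because $|[K_i]_\rho\setminus K_i|\to0$ as $\rho\to0$. In each remaining cube every subcube of side $\eta\ell$ meets $K_i$, so the cube lies in $[K]_{\eta\ell}$. Therefore $tN([K]_{\eta\ell},t)\geq S'-o(1)$.
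\end{proof}

We say that a compact set $K\subseteq\Omega$ is \emph{uniform} if $s|_K$ is finite and continuous and, for each $k$, the limit \eqref{rn} is uniform on $K$. If $S<\infty$, then by the theorems of Lusin and Egorov every measurable $G\subseteq\Omega$ contains uniform sets $K$ with $\gamma(G\setminus K)$ arbitrarily small.

\begin{lemma}\label{lem.upper}
Let $K$ be uniform and $R>0$. As $t\to0$, the largest $t$-packing made of $R$-regular cells that meet $K$ has at most $(\int_Ks+o(1))/t$ elements.
\end{lemma}

\begin{proof}
Fix $\eps,L>0$. Intersecting $K$ with the closed cubes of a fine grid, we write it as a finite union of compact sets $K_i$ and find $c_i>\max_{K_i}s$ with $\sum_ic_i|K_i|\leq\int_Ks+\eps$. By \eqref{volume}, at most $R|[K]_2|/(L^dt)$ cells of the packing have diameter at least $L\ell$. Let $n_i$ be the number of the other cells that meet $K_i$.

Fix a large integer $k$ and translate at random a grid of side $\rho_i:=(kt/c_i)^{1/d}$. Each of the $n_i$ cells lies in a single cube of the grid with probability at least
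\[
p_i:=1-dL\ell/\rho_i=1-dL(c_i/k)^{1/d}.
\]
Thus, for some translate, at least $p_in_i$ of them lie in cubes that meet $K_i$. For small $t$ such a cube satisfies $m_k(Q)<c_i|Q|/k=t$, so it contains fewer than $k$ cells of the packing. It follows that
\[
p_in_i\leq k\,\frac{|[K_i]_{\rho_i}|}{\rho_i^d}=\frac{c_i|K_i|+o(1)}{t}.
\]
We conclude by letting, in this order, $t\to0$, $k\to\infty$, $L\to\infty$ and $\eps\to0$.
\end{proof}

The third lemma shows that regular cells avoiding $K$ hardly interfere with the packing of Lemma~\ref{lem.lower}. This is why the two terms in \eqref{formula} add up.

\begin{lemma}\label{lem.layer}
Let $K$ be uniform. There is $\eta>0$ such that, for every $R>0$, the largest $t$-packing made of $R$-regular cells that meet $[K]_{\eta\ell}$ but not $K$ has $o(1/t)$ elements as $t\to0$.
\end{lemma}

\begin{proof}
Choose $c>0$ with $c>s$ on $K$, and define $\eta$ by $c(4\eta)^d=1$. A cell $A$ that meets $[K]_{\eta\ell}$ and has diameter at most $\eta\ell$ lies in $Q=B_{2\eta\ell}(x)$ for some $x\in K$. For small $t$ this gives $f(A)\leq m_1(Q)<c|Q|=t$. So all the cells of our packing have diameter greater than $\eta\ell$, and hence measure at least $\eta^dt/R$. Those of diameter less than $L\ell$ lie in $[K]_{(L+\eta)\ell}\setminus K$. Counting the others with \eqref{volume}, we bound the cardinality by
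\[
\frac Rt\bigg(\frac{|[K]_{(L+\eta)\ell}\setminus K|}{\eta^d}+\frac{|[K]_2|}{L^d}\bigg).
\]
Now let $t\to0$ and then $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.main}]
Lemma~\ref{lem.lower} gives $\nu_-(\Omega)\geq S$, so we may assume $S<\infty$. Throughout, $\eps\in(0,1/2)$ and $t':=(1-\eps)t$.

\smallskip
\emph{Upper bound.} Take a uniform set $K$ with $\gamma(\Omega\setminus K)<\eps$, and apply locality with $F=K$. The cores of a $t$-packing form a $t'$-packing, and those that meet $K$ are $R$-regular. By Lemma~\ref{lem.upper},
\[
N(\Omega,t)\leq\frac\eps t+\frac{S+o(1)}{t'}+N(\Omega\setminus K,t').
\]
Hence $\nu_\pm(\Omega)\leq\eps+(S+\nu_\pm(\Omega\setminus K))/(1-\eps)$. Letting $\eps\to0$ we get $\nu_\pm(\Omega)\leq S+\Delta_\pm$.

\smallskip
\emph{Lower bound.} Choose $\delta>0$ such that $\int_Es<\eps$ whenever $\gamma(E)<2\delta$. Let $U\subseteq\Omega$ be open with $\gamma(U)<\delta$. Take a uniform set $K\subseteq\Omega\setminus U$ with $\gamma(\Omega\setminus K)<2\delta$, and a compact neighborhood $F\subseteq\Omega$ of $K$. With $\eta$ from Lemma~\ref{lem.layer}, the set $V_t:=[K]_{\eta(t')^{1/d}}$ lies in $F$ for small $t$.

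Given a $t$-packing in $U$, pass to its cores relative to $F$. None of them meets $K$. Those that meet $V_t$ are $R$-regular, so there are $o(1/t)$ of them by Lemma~\ref{lem.layer}. We delete these and add a $t'$-packing of $V_t$. This shows that
\[
N(\Omega,t')\geq N(U,t)-\frac{\eps+o(1)}{t}+N(V_t,t').
\]
By Lemma~\ref{lem.lower}, $\nu_\pm(\Omega)\geq(1-\eps)\nu_\pm(U)+S-2\eps$. Taking the supremum over $U$ and letting $\eps\to0$, we obtain $\nu_\pm(\Omega)\geq S+\Delta_\pm$.

This proves (i). The equivalence in (ii) follows, since $0\leq\Delta_-\leq\Delta_+$. The restriction of $f$ to the cells contained in $U$ is local, has density $s|_U$, and has upper defect at most $\Delta_+$. Applying (i) to it gives \eqref{localweyl}.

\smallskip
\emph{Choice of subcells.} Take a compact $F\subseteq\Omega$ with $\int_{\Omega\setminus F}s<\eps$. For large $n$, an asymptotically optimal family is a $t$-packing with $t=(1-\eps)S/n$. Replace each cell by a core, leaving the exceptional cells unchanged. All the new cells satisfy $f>(1-\eps)^2S/n$. By \eqref{volume} and \eqref{localweyl}, the number of those with diameter greater than $\eps$ is at most
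\[
\eps/t+N(\Omega\setminus F,t')+R|[F]_2|\eps^{-d}\leq C\eps n
\]
for large $n$, where $C$ depends only on $S$. It remains to let $\eps=\eps_n\to0$ slowly enough.

\smallskip
\emph{Distribution.} Let the sequence be fine and asymptotically optimal, and let $\mu_n$ be the measure in the statement. Fix a closed set $G\subseteq\R^d$ and put $U=\Omega\cap[G]_{2\eps}$. All but $o(n)$ of the cells with $x_j^n\in G$ lie in $U$. Therefore
\[
\limsup_{n\to\infty}\mu_n(G)\leq\lim_{n\to\infty}\frac1nN\Big(U,\frac{(1-\eps)S}{n}\Big)=\frac{\int_Us}{(1-\eps)S}.
\]
As $\eps\to0$ the right-hand side tends to $\int_{G\cap\Omega}s/S$, and the portmanteau theorem completes the proof.
\end{proof}

On the line the theorem takes the following form.

\begin{corollary}[Intervals]\label{cor.line}
Let $f$ be an increasing function of the open subintervals of $I=(a,b)$, with $f(\emptyset)=0$. Assume that $s(x)=\lim_{J\downarrow x}f(J)/|J|$ exists a.e.\ and that $0<S=\int_Is<\infty$. Then \eqref{formula} holds, and $nm_n(I)\to S$ if and only if $\Delta_+=0$. In that case, if $\{I_j^n\}\in\mathcal C_n(I)$ satisfy either $n\min_jf(I_j^n)\to S$ or $n\max_jf(I_j^n)\to S$, their cut points satisfy
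\[
\mu_n:=\frac1{n-1}\sum_{j=1}^{n-1}\delta_{x_j^n}\longrightarrow\frac{s(x)}S\,dx.
\]
\end{corollary}

\begin{proof}
Locality is automatic, and we claim that $s_k=s/k$ a.e. Almost every $x$ is a density point of a set $G\ni x$ such that $s|_G$ is continuous and the limit defining $s$ is uniform on $G$. If $Q\ni x$ is small, every subinterval $J\subseteq Q$ of length $|Q|/k$ meets $G$. Hence $f(J)=(s(x)+o(1))|Q|/k$, uniformly in $J$. Now $Q$ contains $k$ disjoint intervals of this length, and among any $k$ disjoint subintervals of $Q$ one is contained in such a $J$. The claim follows, and Theorem~\ref{teo.main} applies.

Let $\Delta_+=0$ and let $J\subseteq I$ be an interval. In the first case the cut points are eventually distinct, and $(n-1)\mu_n(J)\leq N(J,(1-\eps)S/n)+1$ for large $n$. So $\limsup\mu_n(J)\leq\int_Js/S$ by \eqref{localweyl}. In the second case put $t_n=\max_jf(I^n_j)$. Every interval with $f>t_n$ contains a cut point, so $(n-1)\mu_n(J)\geq N(J,t_n)$ and $\liminf\mu_n(J)\geq\int_Js/S$. Either inequality, applied to $(a,x)$ and $(x,b)$, gives the convergence of the distribution functions.
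\end{proof}

\begin{remark}[Domination]\label{rem.tz}
The domination assumed in \cite{tz} provides $h\in L^1(I)$ such that $f(J)/|J|\leq h$ a.e.\ on $J$, for every bounded $J$. Then $f(J)\leq\int_Jh$. As at most two disjoint intervals are unbounded, $\nu_+(U)\leq\int_Uh$ and $\Delta_+=0$. Thus Corollary~\ref{cor.line} and Lemma~\ref{lem.dual} contain \cite[Theorem~3.6]{tz}, the decreasing case being obtained by taking reciprocals.

Domination is much stronger than $\Delta_+=0$. It fails for $f(J)=\int_J(x\log^2x)^{-1}dx$ on $(0,1/2)$, whose maximal function is not integrable. If $I$ is unbounded and $f(J_0)>0$ for one bounded $J_0$, the intervals containing $J_0$ force $h(x)\geq c/|x|$ near infinity, so domination is impossible. Remark~\ref{rem.suff} has neither limitation.
\end{remark}

\begin{example}[Measures]
If $f$ is a finite non-atomic measure on $I$, then $nm_n(I)=f(I)$. By \eqref{formula}, both defects equal the mass of the singular part of $f$. Formula \eqref{formula} thus extends the Lebesgue decomposition to non-additive set-functions.
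\end{example}

\begin{example}[Balls of equal mass]
Let the cells be the Euclidean balls and $f(B)=\int_Bh$, with $0\leq h\in L^1(\Omega)$. At the Lebesgue points of $h$ we have $s_k=v_kh$, where $v_k$ is the largest common volume of $k$ disjoint balls in $Y$. The number $\sup_kkv_k$ is the sphere packing density $\delta_d$ of $\R^d$. Hence $nm_n(\Omega)\to\delta_d\int_\Omega h$.
\end{example}

\begin{example}[Locality cannot be omitted]
Let $d\geq2$ and $f(A)=|A|(1+\diam A)$ on the open subsets of $Y$. This function is increasing, $s=1$, and $\Delta_+=0$ because $f(A)\leq2|A|$. However, cutting $Y$ into $n$ equal slabs shows that $nm_n(Y)=2$.
\end{example}

\section{A partition problem for eigenvalues of degenerate operators}\label{sec.4}

In this section the cells are all the non-empty open subsets of $\Omega$. Let $1<r<\infty$ and $r'=r/(r-1)$. Let $M$ be a measurable field of symmetric positive definite matrices, and let $q,W\geq0$ be measurable. We set
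\[
\E(u):=\int_\Omega\big(|M\nabla u|^r+q|u|^r\big)dx,\qquad
\la(A):=\inf_{u\in\Lip_c(A),\ Wu\neq0}\frac{\E(u)}{\|Wu\|_r^r},
\]
with $\inf\emptyset=+\infty$. The linear problem of the introduction corresponds to $r=2$, $M=P^{1/2}$ and $W=w^{1/2}$. For $f:=\la^{-d/r}$, problem \eqref{problem} becomes
\[
\Lambda_n(U):=\inf\Big\{\max_{1\leq j\leq n}\la(A_j):\ A_j\subseteq U\text{ open and disjoint}\Big\}=m_n(U)^{-r/d}.
\]
We fix exponents such that
\begin{equation}\label{exponents}
\frac1\alpha+\frac1\beta=\frac1d,\qquad r'\leq\alpha\leq\infty,\qquad r\leq\beta<\infty,\qquad\beta>r\ \text{ if }d\geq2,
\end{equation}
and we assume
\begin{equation}\label{coeff}
M^{-1}\in L^\alpha_{\rm loc}(\Omega),\qquad M,W\in L^\beta_{\rm loc}(\Omega),\qquad q\in L^1_{\rm loc}(\Omega).
\end{equation}
For a constant matrix $M_0$, let $m_k^{M_0}$ be the value \eqref{problem} for the coefficients $(M,q,W)=(M_0,0,1)$. We put
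\[
\kappa(M_0):=\sup_kk\,m_k^{M_0}(Y),\qquad\kappa:=\kappa(\mathrm{Id}).
\]
The constant $\kappa>0$ depends only on $d$ and $r$, and it is finite by \eqref{sum} below.

\begin{theorem}[Weyl law for spectral partitions]\label{teo.eig}
Assume \eqref{exponents} and \eqref{coeff}, and let $s:=\kappa\,W^d/\det M$ and $S:=\int_\Omega s$.
\begin{itemize}
\item[(i)] With the infimum taken over the compact sets $F\subseteq\Omega$,
\[
\limsup_{n\to\infty}\frac n{\Lambda_n(\Omega)^{d/r}}=S+\inf_F\,\limsup_{n\to\infty}\frac n{\Lambda_n(\Omega\setminus F)^{d/r}},
\]
and the same holds for the lower limits.
\item[(ii)] If $M^{-1}\in L^\alpha(\Omega)$ and $W\in L^\beta(\Omega)$, then
\begin{equation}\label{weyl}
\lim_{n\to\infty}\frac n{\Lambda_n(\Omega)^{d/r}}=\kappa\int_\Omega\frac{W^d}{\det M}\,dx.
\end{equation}
\item[(iii)] Assume in addition to (ii) that $S>0$. Let $\{A_j^n\}$ be asymptotically optimal, and let $u_j^n\in\Lip_c(A_j^n)$ be approximate first eigenfunctions, that is, $\|Wu^n_j\|_r=1$ and $\E(u_j^n)\leq(1+\eps_n)\la(A^n_j)$ with $\eps_n\to0$. Then
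\[
\frac1n\sum_{j=1}^n|Wu_j^n|^r\rightharpoonup\frac sS\quad\text{weakly in }L^1(\Omega).
\]
\end{itemize}
\end{theorem}

We first record a weighted Sobolev inequality. Let
\[
H_g(E):=\|g\|_{\beta,E}^d\,\|M^{-1}\|_{\alpha,E}^d.
\]
Since $d/\alpha+d/\beta=1$, H\"older's inequality for sums shows that $H_g$ is superadditive on disjoint sets. Define $1/\sigma=1/r+1/\alpha$ and $1/\tau=1/r-1/\beta$. By \eqref{exponents}, either $1\leq\sigma<d$ and $\tau$ is the Sobolev conjugate of $\sigma$, or $d=\sigma=1$ and $\tau=\infty$. For $u\in\Lip_c(A)$, the inequalities of Sobolev and H\"older give
\begin{equation}\label{sob}
\begin{gathered}
\|u\|_\tau\leq C\|\nabla u\|_\sigma\leq C\|M^{-1}\|_{\alpha,A}\|M\nabla u\|_r,\\
\|gu\|_r\leq CH_g(A)^{1/d}\|M\nabla u\|_r.
\end{gathered}
\end{equation}
If $Q\subseteq\Omega$ is a cube with $|A\cap Q|\leq|Q|/2$, the scale invariant Sobolev-Poincar\'e inequality gives in the same way
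\begin{equation}\label{sobloc}
\|gu\|_{r,Q}\leq CH_g(A\cap Q)^{1/d}\|M\nabla u\|_{r,Q}.
\end{equation}
By \eqref{sob} with $g=W$, disjoint cells $A_j\subseteq U$ satisfy
\begin{equation}\label{sum}
\sum_jf(A_j)\leq CH_W(U),\qquad\text{and hence}\qquad n\,m_n(U)\leq CH_W(U).
\end{equation}

\begin{lemma}\label{lem.eigloc}
The set-function $f$ is local, and $\Delta_\pm=\inf_F\nu_\pm(\Omega\setminus F)$, the infimum being over the compact sets $F\subseteq\Omega$.
\end{lemma}

\begin{proof}
Fix $F$, $\eps$, and an open set $D$ with $F\subseteq D\Subset\Omega$. Put $T:=2(|D|+H_{|M|}(D))/\eps$. By superadditivity, all but at most $\eps/(2t)$ cells $A$ of a $t$-packing satisfy
\begin{equation}\label{good}
|A\cap D|+H_{|M|}(A\cap D)\leq Tt.
\end{equation}

\smallskip
\emph{Localization.} Choose $0\leq\chi\in\Lip_c(B_1(0))$ with $\sum_{z\in\mathbb Z^d}\chi(\cdot-z)^r=1$. Let $\rho=Lt^{1/d}$, where $L\geq T^{1/d}$ is to be fixed, and put $\chi_z=\chi(\cdot/\rho-z)$ and $Q_z=B_\rho(\rho z)$. Let $Z$ be the set of those $z$ for which $Q_z$ meets $F$. For small $t$ these cubes lie in $D$. The function $\chi_*:=(\sum_{z\notin Z}\chi_z^r)^{1/r}$ vanishes near $F$, equals $1$ outside $\bigcup_{z\in Z}Q_z$, and is $C/\rho$-Lipschitz. With $i$ ranging over $Z\cup\{*\}$, we have $\sum_i\chi_i^r=1$.

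Let $A$ be a cell of the packing that satisfies \eqref{good}, and take $u\in\Lip_c(A)$ with $\E(u)<t^{-r/d}\|Wu\|_r^r$. For $z\in Z$ we have $|A\cap Q_z|\leq Tt\leq|Q_z|/2$. Minkowski's inequality, \eqref{sobloc} and the bounded overlap of the cubes yield
\[
\Big(\sum_i\E(\chi_iu)\Big)^{1/r}\leq\E(u)^{1/r}+\frac C\rho\Big(\sum_{z\in Z}\big\||M|u\big\|_{r,Q_z}^r\Big)^{1/r}\leq\Big(1+\frac{CT^{1/d}}L\Big)\E(u)^{1/r}.
\]
Fix $L$ so large that $(1+CT^{1/d}/L)^{-d}\geq1-\eps$, and put $t'=(1-\eps)t$. Since $\sum_i\|W\chi_iu\|_r^r=\|Wu\|_r^r$, some $\chi_iu$ has Rayleigh quotient less than $(t')^{-r/d}$. Hence $f(A')>t'$, either for $A'=A\setminus F$ or for $A'=A\cap Q_z$ with some $z\in Z$.

\smallskip
\emph{Regularity.} Choose one such $A'$ for each $A$. A set of the second kind has diameter at most $2Lt^{1/d}$. If $|A'|\geq\theta t$, it is therefore $R$-regular with $R=(2L)^d/\theta$, for small $t$. Suppose that more than $\eps/(2t)$ sets of the second kind have measure less than $\theta t$. Let $G\subseteq D$ be the union of $\lceil\eps/(2t)\rceil$ of them. Then $|G|\leq\theta$ for small $t$, and \eqref{sum} gives
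\[
(1-\eps)\eps/2\leq C\|W\|_{\beta,G}^d\|M^{-1}\|^d_{\alpha,D}.
\]
Since $W^\beta\in L^1(D)$, this is impossible when $\theta$ is small enough, independently of $t$. Thus $f$ is local.

\smallskip
\emph{The defects.} Apply the localization step to a packing contained in an open set $U$, and count the sets of the second kind with \eqref{sum}. We find
\[
N(U,t)\leq\eps/t+N(\Omega\setminus F,t')+CH_W(U\cap D)/t'.
\]
Hence $\nu_\pm(U)\leq\nu_\pm(\Omega\setminus F)+CH_W(U\cap D)$. The last term tends to zero with $\gamma(U)$, so $\Delta_\pm\leq\nu_\pm(\Omega\setminus F)$. Conversely, $\Delta_\pm\geq\inf_F\nu_\pm(\Omega\setminus F)$ because $\gamma(\Omega\setminus F)$ can be made arbitrarily small.
\end{proof}

Next we freeze the coefficients. We do so in the optimal values, by compactness, and we need no estimate that is uniform over all cells.

\begin{lemma}\label{lem.eigrn}
The set-function $f$ has the Radon-Nikodym property, with $s_k(x)=W(x)^d\,m_k^{M(x)}(Y)$.
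\end{lemma}

\begin{proof}
Let the cubes $Q_i=y_i+\rho_iY$ shrink to $x$. On $Y$ define
\[
M_i=M(y_i+\rho_i\,\cdot),\qquad W_i=W(y_i+\rho_i\,\cdot),\qquad q_i=\rho_i^r\,q(y_i+\rho_i\,\cdot).
\]
By the Lebesgue differentiation theorem, the following hold for a.e.\ $x$ and every such sequence: $M_i\to M(x)$ and $W_i\to W(x)$ in $L^\beta(Y)$; $q_i\to0$ in $L^1(Y)$; and $M_i^{-1}$ is bounded in $L^\alpha(Y)$ and tends to $M(x)^{-1}$ in $L^{r'}(Y)$.

Let $\Lambda^i$ and $\Lambda^\infty$ be the values of $\Lambda_k(Y)$ for the coefficients $(M_i,q_i,W_i)$ and $(M(x),0,W(x))$. By scaling, $m_k(Q_i)/|Q_i|=(\Lambda^i)^{-d/r}$. So we must prove that $\Lambda^i\to\Lambda^\infty$ in $(0,+\infty]$. Fixed Lipschitz test functions give $\limsup\Lambda^i\leq\Lambda^\infty$.

Conversely, suppose that $\Lambda^i<\Lambda<\infty$ along a subsequence. There are non-negative $u_{i,1},\dots,u_{i,k}\in\Lip_c(Y)$ with disjoint supports such that
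\[
\|W_iu_{i,j}\|_r=1,\qquad\|M_i\nabla u_{i,j}\|_r^r\leq\Lambda.
\]
By \eqref{sob} they are bounded in $W_0^{1,1}(Y)$ and in $L^\tau(Y)$, where $\tau>r$. Passing to a subsequence, $u_{i,j}\to u_j$ in $L^r$ and a.e., and $M_i\nabla u_{i,j}\rightharpoonup g_j$ in $L^r$. Then $u_ju_l=0$ for $j\neq l$. Also $\|W(x)u_j\|_r=1$, because
\[
\|(W_i-W(x))u_{i,j}\|_r\leq\|W_i-W(x)\|_\beta\|u_{i,j}\|_\tau\to0.
\]
Moreover $\nabla u_{i,j}=M_i^{-1}(M_i\nabla u_{i,j})\rightharpoonup M(x)^{-1}g_j$ in $L^1$. So the zero extension of $u_j$ belongs to $W^{1,r}(\R^d)$. It follows that $u_j\in W^{1,r}_0(Y)$ and $\|M(x)\nabla u_j\|^r_r\leq\Lambda$.

To return to open cells we use the differences familiar from segregation problems \cite{ctv}. Take $0\leq v_j\in\Lip_c(Y)$ and $\delta>0$. The open sets $A_j=\{v_j>\sum_{l\neq j}v_l\}$ are disjoint, and
\[
\Big(v_j-\sum_{l\neq j}v_l-\delta\Big)^+\in\Lip_c(A_j).
\]
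As $v_l\to u_l$ in $W^{1,r}(Y)$ for all $l$ and $\delta\to0$, this function tends to $u_j$ in $W^{1,r}(Y)$. Hence $\Lambda^\infty\leq\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.eig}]
\emph{The value.} By Lemmas~\ref{lem.eigloc} and~\ref{lem.eigrn}, Theorem~\ref{teo.main} applies with density $W^d\kappa(M)$. Under the assumptions of (ii), \eqref{sum} gives $\Delta_+\leq C\inf_FH_W(\Omega\setminus F)=0$. In particular, $n\,m_n^{M_0}(U)\to\kappa(M_0)|U|$ for every constant $M_0$ and every bounded open set $U$. The change of variables $x=M_0y$ shows that $m_n^{M_0}(U)=m_n^{\rm Id}(M_0^{-1}U)$. Therefore $\kappa(M_0)=\kappa/\det M_0$, which proves (i) and (ii). In case (ii) we have $S<\infty$ by H\"older's inequality, so \eqref{localweyl} holds as well.

\smallskip
\emph{Compactness.} We omit the superscript $n$, and put $\pi_j(E)=\int_E|Wu_j|^r$ and $g_n=\frac1n\sum_j|Wu_j|^r$. By (ii), $\E(u_j)\leq Cn^{r/d}$. Then \eqref{sob} gives $\pi_j(E)^{d/r}\leq CnH_{W\mathbf 1_E}(A_j)$. Summing over the indices with $\pi_j(E)>\theta$, we find
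\[
\int_Eg_n\leq\theta+C\theta^{-d/r}\|W\|_{\beta,E}^d\quad\text{for all }\theta>0.
\]
Thus $\{g_n\}$ is equi-integrable and tight. By the Dunford-Pettis theorem it suffices to identify any weak limit $g$ of a subsequence, and we know that $\int_\Omega g=1$.

\smallskip
\emph{Identification.} Let $K$ be compact and $U$ open, with $K\subseteq U\Subset\Omega$. Take Lipschitz functions $\chi,\psi\geq0$ with $\chi^r+\psi^r=1$, $\chi=1$ on $K$ and $\chi\in\Lip_c(U)$. By Minkowski's inequality and \eqref{sob},
\[
\big(\E(\chi u_j)+\E(\psi u_j)\big)^{1/r}\leq\big(1+CH_{|M|\mathbf 1_U}(A_j)^{1/d}\big)\E(u_j)^{1/r}.
\]
By superadditivity, $H_{|M|\mathbf 1_U}(A_j)\leq n^{-1/2}$ except for $O(\sqrt n)$ indices. For all the others, $\E(\chi u_j)+\E(\psi u_j)\leq(1+\eps_n')\la(A_j)$, where $\eps'_n\to0$ does not depend on $j$. Put $a_j=\|W\chi u_j\|_r^r\geq\pi_j(K)$. Since $\E(\psi u_j)\geq(1-a_j)\la(A_j)$, we get $\E(\chi u_j)\leq(a_j+\eps_n')\la(A_j)$. If $\pi_j(K)>\theta$, this implies
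\[
\la(A_j\cap U)\leq(1+\eps'_n/\theta)\la(A_j),\qquad\text{so that}\qquad f(A_j\cap U)\geq(1-o(1))S/n.
\]
By \eqref{localweyl} there are at most $(\int_Us/S+o(1))n$ such indices. Hence $\int_Kg\leq\theta+\int_Us/S$. Letting $\theta\to0$ and $U$ shrink to $K$, we conclude that $g\leq s/S$ a.e. Both functions have integral one, so they coincide.
\end{proof}

\begin{remark}[Uniformly elliptic operators]
Suppose that $r<d$ and that $M$ and $M^{-1}$ are bounded. Then \eqref{weyl} holds in $[0,+\infty]$ for \emph{every} open set $\Omega$ and every weight $W^r\in L^1_{\rm loc}(\Omega)$. If $W\in L^d(\Omega)$, take $\alpha=\infty$ and $\beta=d$. Otherwise compare with the smaller weights $\min\{W,k\}\mathbf 1_{B_k(0)}$ and let $k\to\infty$.
\end{remark}

\begin{remark}[The constant]
For $d=1$ and $r=2$ we have $\kappa=1/\pi$, and \eqref{weyl} is the Sturm-Liouville formula recovered in \cite{tz}. For $d=r=2$, \cite[Theorem~1(i)]{zhang} states that, for the Laplacian, $\inf_k\Lambda_k(Y)/k$ is the first Dirichlet eigenvalue $\la_{\rm hex}$ of the regular hexagon of unit area. With that result, which is not used above, the limit in \eqref{weyl} equals $\la_{\rm hex}^{-1}\int_\Omega w/\sqrt{\det P}$. We do not determine $\kappa$ in general.
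\end{remark}

\begin{remark}[Sharpness of the exponents]
Formula \eqref{weyl} can fail whenever $1/\alpha+1/\beta>1/d$, even if $\Omega$ and $s$ are bounded. Choose $\theta<1$ with $\theta d(1/\alpha+1/\beta)>1$. Take disjoint cubes $Q_j\subseteq\Omega$ of side $\rho_j=c2^{-j}<1$, and let $Q_j'$ be the concentric cubes of half the side. Put $a_j=\rho_j^{\theta d/\alpha}$, $b_j=\rho_j^{-\theta d/\beta}$, $q=0$ and
\[
(M,W)=(b_j\mathrm{Id},b_j)\ \text{on }Q_j',\qquad(M,W)=(a_j\mathrm{Id},0)\ \text{on }Q_j\setminus Q_j',
\]
with $(M,W)=(\mathrm{Id},1)$ elsewhere. Then $M^{-1}\in L^\alpha(\Omega)$, $M,W\in L^\beta(\Omega)$ and $s\leq\kappa$. A cutoff function equal to $1$ on $Q_j'$ gives $\la(Q_j)^{1/r}\leq Ca_j/(\rho_jb_j)\to0$. Hence $\Lambda_n(\Omega)=0$ for every $n$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{am} F.~V. Atkinson and A.~B. Mingarelli, \emph{Asymptotics of the number of zeros and of the eigenvalues of general weighted Sturm-Liouville problems}, J. Reine Angew. Math. \textbf{375/376} (1987), 380--393.

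\bibitem{bs} M.~Sh. Birman and M.~Z. Solomyak, \emph{Quantitative analysis in Sobolev imbedding theorems and applications to spectral theory}, Amer. Math. Soc. Transl. (2) \textbf{114}, 1980.

\bibitem{cen} Y. Cen, \emph{Boundary remainders and optimal convergence rates for planar spectral partitions}, arXiv:2611.26638.

\bibitem{cs} H. Cohn and A. Salmon, \emph{Sphere packing bounds via rescaling}, arXiv:2108.10936.

\bibitem{ctv} M. Conti, S. Terracini and G. Verzini, \emph{On a class of optimal partition problems related to the Fu\v c\'\i k spectrum and to the monotonicity formulae}, Calc. Var. Partial Differential Equations \textbf{22} (2005), 45--72.

\bibitem{cfks} H.~L. Cycon, R.~G. Froese, W. Kirsch and B. Simon, \emph{Schr\"odinger operators}, Springer, 1987.

\bibitem{gl} Z. Geng and F. Lin, \emph{Large $m$ asymptotics for minimal partitions of the Dirichlet eigenvalue}, arXiv:2005.10972.

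\bibitem{hsv} D. Hardin, E.~B. Saff and O. Vlasiuk, \emph{Asymptotic properties of short-range interaction functionals}, arXiv:2010.11937.

\bibitem{hht} B. Helffer, T. Hoffmann-Ostenhof and S. Terracini, \emph{Nodal domains and spectral minimal partitions}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{26} (2009), 101--138.

\bibitem{lieb} E.~H. Lieb, \emph{On the lowest eigenvalue of the Laplacian for the intersection of two domains}, Invent. Math. \textbf{74} (1983), 441--448.

\bibitem{ns} K. Naimark and M. Solomyak, \emph{Regular and pathological eigenvalue behavior for the equation $-\la u''=Vu$ on the semiaxis}, J. Funct. Anal. \textbf{151} (1997), 504--530.

\bibitem{tz} P. Tilli and D. Zucco, \emph{Optimal partitioning of an interval and applications to Sturm-Liouville eigenvalues}, arXiv:1905.02432.

\bibitem{zhang} Y. Zhang, \emph{The honeycomb conjecture for minimax spectral partitions}, arXiv:2612.25114.

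\end{thebibliography}

\end{document}
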